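\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\av}{\mathbf{a}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\one}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\title{Universality and complexity of computing Lagrangians of hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lagrangian of an $r$-uniform hypergraph is the maximum over a simplex of a multilinear form with coefficients $0$ and $1$. We show that for $r\ge3$ this special problem contains the maximization of every integer form of degree $r$ over a simplex. Given such a form, with coefficients written in unary, we construct in polynomial time an unweighted hypergraph whose critical points of positive value are an exact copy of the critical points of the form. Three consequences follow. Finding an approximate critical point of positive value, which is easy for graphs, is CLS-complete for every $r\ge3$. Comparing the Lagrangian with a rational number is complete for the existential theory of the reals for every $r\ge4$. Finally, for every $r\ge4$, the {\L}ojasiewicz exponent of an $n$-vertex hypergraph can be $1-2^{-n^{\Omega(1)}}$, and the sublinear convergence estimates of Chang, Xiao and Zhang for the gradient projection method are attained with this exponent.
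\end{abstract}

\section{Introduction}

Optimization problems on hypergraphs arise both in extremal combinatorics \cite{FR84} and in data analysis \cite{RP13}. A basic one is the computation of the Lagrangian. This paper studies how hard that computation is, both for arbitrary algorithms and for the gradient projection method.

Let $G=(V,E)$ be an $r$-graph on $n$ vertices, so that $E$ is a family of $r$-subsets of $V$. Write $\one$ for the vector of ones. The points of the simplex $\Delta_n:=\{\xv\in\R^n_+:\one^T\xv=1\}$ are called weightings. The weight polynomial and the Lagrangian of $G$ are
\begin{equation}\label{Lagr}
 w(G,\xv):=\sum_{e\in E}\prod_{v\in e}x_v
 \qquad\text{and}\qquad
 \lambda(G):=\max_{\xv\in\Delta_n}w(G,\xv).
\end{equation}

For $r=2$, Motzkin and Straus \cite{MS65} proved that the uniform weighting of a largest clique is optimal. Hence deciding whether $\lambda(G)\ge t$ is NP-complete. A critical point of positive value is much easier to find, because the uniform weighting of any inclusion-maximal clique containing an edge is one. For $r\ge3$ the values are more varied. It follows from work of Liu and Pikhurko \cite{LP26} that they are dense in an interval. Xiao and Yang \cite{XY26} encoded the maxima of certain auxiliary forms in Lagrangians and obtained Tur\'an densities that generate any prescribed real number field.

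On the computational side, de Klerk, Laurent and Parrilo \cite{KLP06} gave a polynomial-time approximation scheme for forms of fixed degree on a simplex. Chang, Xiao and Zhang \cite{CXZ23} aimed at high accuracy on large hypergraphs and proposed a gradient projection algorithm (GPA) for \eqref{Lagr}. Their convergence estimate is linear if the {\L}ojasiewicz exponent $\theta$ at the limit $\xv_*$ equals $1/2$. If $\theta>1/2$, it says that the iterates $\xv_c$ satisfy
\begin{equation}\label{rates}
 |w(G,\xv_c)-w(G,\xv_*)|=O\big(c^{-\frac1{2\theta-1}}\big),\qquad
 \|\xv_c-\xv_*\|=O\big(c^{-\frac{1-\theta}{2\theta-1}}\big).
\end{equation}
The exponent is left undetermined, and the method was fast in their experiments.

For polynomials with arbitrary coefficients, strong hardness results are known. Finding an approximate critical point is complete for the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS23}. This holds for multilinear polynomials of degree five on a box \cite{BR21}, and for quadratics on a box \cite{FGHS24} or a simplex \cite{GH24}. Exact quartic optimization is hard for the existential theory of the reals, $\exists\R$; see \cite{Ma26} for a tensor version. These reductions store the instance in the coefficients, and a hypergraph has none to choose. The difference matters: as we have just seen, the CLS-hardness of quadratic forms disappears for unweighted graphs.

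We prove that this protection ends at $r=3$. Given an integer form $p$ of degree $r\ge3$ in $k$ variables, we construct an $r$-graph $G$ and integers $B,N$ with
\[
 \lambda(G)=\frac{B+\max_{\Delta_k}p}{N^{r-1}}.
\]
One linear map identifies the maximizers, the local maximizers and the critical points of $p$ with those of $w(G,\cdot)$, apart from the points where $w(G,\cdot)$ vanishes (Theorem \ref{Thm:univ}). The construction is deterministic, and its running time is polynomial in $k$ and the largest coefficient of $p$. We deduce the following.
\begin{itemize}
\item For every $r\ge3$, finding an approximate critical point of positive value is CLS-complete (Theorem \ref{Thm:CLS}). So no method performs the task of GPA in time polynomial in $n$ and the number of digits of accuracy, unless every problem in $\mathrm{PPAD}\cap\mathrm{PLS}$ is solvable in polynomial time.
\item For every $r\ge4$, deciding whether $\lambda(G)\ge t$ is $\exists\R$-complete (Theorem \ref{Thm:ER}). Moreover, every nonempty compact set defined by non-strict integer polynomial inequalities is isomorphic to a set of optimal weightings (Theorem \ref{Thm:sets}).
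\item For every $r\ge4$, both estimates in \eqref{rates} are attained with $1-\theta=2^{-n^{\Omega(1)}}$, under every admissible step size rule. This happens on hypergraphs that have only one critical point of positive value (Theorem \ref{Thm:rate}).
\end{itemize}

The closest earlier construction is that of Xiao and Yang \cite[Section 3.1]{XY26}. From it we take the idea of replacing each variable by a cyclic group and selecting edges in pseudorandom shift orbits, so that optimal weightings are constant on the groups. Deleting sparse designs from a complete hypergraph to control its Lagrangian appears in Liu, Mubayi and Reiher \cite{LMR21}. In \cite{XY26} the orbits are random, the forms are specially chosen, and only global maximizers are analyzed. Here the form is arbitrary, the orbits are explicit, the size is polynomial, and all critical points of positive value are controlled. The pseudorandomness comes from an inequality of Bourgain and Chang \cite{BC17}.

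Section 2 describes the construction and proves the universality theorem. Section 3 contains the complexity results, and Section 4 treats the convergence rate of GPA. Two examples are given in Section 5, and Section 6 concludes.

\section{Hypergraph construction}

Throughout the paper, $r\ge3$ is fixed and $\|\cdot\|$ is the Euclidean norm. In Sections 2 and 3, implied constants depend only on $r$. We first fix a measure of criticality.

\begin{Def}[Critical points]
For a polynomial $f$ to be maximized over a polytope $X$, the \emph{gap} at $\xv\in X$ is
\[
 \Gamma_f(\xv):=\max_{\xv'\in X}\nabla f(\xv)^T(\xv'-\xv)\ge0 .
\]
The point $\xv$ is \emph{critical} if $\Gamma_f(\xv)=0$. For $f=w(G,\cdot)$ and $X=\Delta_n$, a weighting is \emph{nontrivial} if $f(\xv)>0$. It is \emph{$\varepsilon$-critical} if it is nontrivial and $\Gamma_f(\xv)\le\varepsilon f(\xv)$.
\end{Def}

Criticality is equivalent to the condition $\pi_X(\xv+\nabla f(\xv))=\xv$ used in \cite{CXZ23}, where $\pi_X$ is the Euclidean projection. Trivial weightings have to be excluded, since for $r\ge3$ every vertex of $\Delta_n$ is critical with value zero. For a form of degree $r$ on $\Delta_n$, Euler's identity gives
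\begin{equation}\label{gap}
 \Gamma_f(\xv)=M-rf(\xv)=\sum_vx_v\big(M-\partial_vf(\xv)\big),
 \qquad M:=\max_v\partial_vf(\xv).
\end{equation}

\subsection{The algorithm}

The input is a form $p(\yv)=\sum_\tau p_\tau\yv^\tau$ and an integer $P\ge1$. Here $\tau$ ranges over the vectors in $\mathbb{Z}_+^k$ with sum $r$, and the $p_\tau$ are integers with $|p_\tau|\le P$. Put $\tau!:=\prod_i\tau_i!$. Let $N$ be the least prime such that
\begin{equation}\label{N}
 N\equiv1\pmod{r!},\qquad N\ge C_0k^{10r}P,
\end{equation}
where $C_0$ is a sufficiently large constant depending on $r$. By the prime number theorem for arithmetic progressions, $N\le2C_0k^{10r}P$. The implied constants in the lemmas below do not depend on $C_0$.

The vertex set is $V:=\{1,\dots,k\}\times\F_N$, so $n=kN$. We call $\{i\}\times\F_N$ the $i$th block. An $r$-set has \emph{type} $\tau$ if it has $\tau_i$ vertices in the $i$th block for each $i$. The additive group of $\F_N$ acts on $V$ by shifting the second coordinate. Since $N>r$ is prime, every orbit of $r$-sets has size $N$. Define the integers
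\begin{equation}\label{ntau}
 B:=\frac1N\binom Nr-P,\qquad
 n_\tau:=\frac1N\prod_{i=1}^k\binom N{\tau_i}-\frac{r!}{\tau!}B-p_\tau .
\end{equation}
We will delete $n_\tau$ orbits of type $\tau$ from the complete $r$-graph on $V$.

The deleted orbits are taken from level sets of the shift-invariant polynomial
\[
 R(\av):=a_3-a_1-(a_2-a_1)^2-\sum_{j=4}^rj(a_j-a_1),\qquad\av\in\F_N^r .
\]
Let $D$ be the subgroup of index $r!$ in $\F_N^*$, and let $S:=r!\binom r2+1$. For $1\le s\le S$, set
\[
 \Omega_s:=\{\av\in\F_N^r:R(\av)=s,\ a_4-a_1\in D\},
\]
where the condition on $a_4$ is omitted if $r=3$. Let $\Omega$ be the union of these disjoint sets. A tuple in $\Omega$ is \emph{good} if its entries are distinct and no other ordering of them lies in $\Omega$. This property is invariant under shifts, so we may speak of good orbits.

For a type $\tau$, let $i_1\le\dots\le i_r$ be the sequence in which each $i$ occurs $\tau_i$ times. Put
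\[
 e_\tau(\av):=\{(i_1,a_1),\dots,(i_r,a_r)\}.
\]
This map commutes with shifts and is injective on good tuples. Algorithm \ref{Alg} states the construction.

\begin{algorithm}[ht]
\caption{An $r$-graph representing the form $p$.}\label{Alg}
\begin{algorithmic}[1]
\STATE Compute $N$, $B$ and the numbers $n_\tau$ from \eqref{N} and \eqref{ntau}.
\STATE List the good orbits in $\Omega_1$, then those in $\Omega_2$, and so on up to $\Omega_S$.
\STATE For each type $\tau$, let $X_\tau$ be the union of the first $n_\tau$ orbits in the list.
\STATE Let $H$ be the $r$-graph on $V$ with edge set $\bigcup_\tau e_\tau(X_\tau)$. Output its complement $G$.
\end{algorithmic}
\end{algorithm}

\begin{Lem}\label{Lem:good}
All but $O(N^{r-3})$ orbits in $\Omega$ are good.
\end{Lem}
\begin{proof}
A tuple in $\Omega_s$ that is not good is a zero of one of $O(1)$ polynomials $Q$. These are the differences $a_i-a_j$ with $i\ne j$, and the polynomials $R(a_{\pi(1)},\dots,a_{\pi(r)})-s'$ with $\pi\ne\mathrm{id}$ and $1\le s'\le S$.

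We claim that $R-s$ divides none of them. For the differences this follows from the degrees. In the second case, divisibility would make the two polynomials proportional, and their quadratic parts would force the factor to be $1$. But the coefficients of the linear part of $R$ are
\[
 -1+\sum_{j=4}^rj,\quad0,\quad1,\quad-4,\ \dots,\ -r .
\]
They are distinct in $\F_N$, so the linear parts agree only for $\pi=\mathrm{id}$.

Each orbit in $\Omega_s$ has a unique representative with $a_1=0$, and the equation $R=s$ expresses $a_3$ as a quadratic in the other $r-2$ entries. Substitute this expression in $Q$. By the claim and shift invariance, the result is a nonzero polynomial of degree at most four. It has at most $4N^{r-3}$ zeros.
\end{proof}

Define the lift $\iota:\R^k\to\R^V$ by $(\iota\yv)_{(i,a)}:=y_i/N$. Let $\sigma\xv\in\R^k$ be the vector of block sums of $\xv\in\R^V$. In the rest of this section, $f:=w(G,\cdot)$.

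\begin{Lem}\label{Lem:count}
Algorithm \ref{Alg} is well defined and runs in time polynomial in $k$ and $P$. Furthermore:
\begin{enumerate}
\item[1)] $f(\iota\yv)=N^{1-r}\big(B(\one^T\yv)^r+p(\yv)\big)$ for all $\yv\in\R^k$;
\item[2)] for each $\tau$ there is an integer $0\le s_\tau<S$ such that $X_\tau$ and $\Omega_1\cup\dots\cup\Omega_{s_\tau}$ differ in $O(PN^{r-3})$ orbits;
\item[3)] every $(r-1)$-subset of $V$ lies in at least $(1-O(1/N))n$ edges of $G$.
\end{enumerate}
\end{Lem}
\begin{proof}
Since $\prod_i\binom N{\tau_i}\ge\frac{r!}{\tau!}\binom Nr$, we have $n_\tau\ge P-p_\tau\ge0$. Put $h:=1$ if $r=3$ and $h:=r!$ otherwise. Expanding the binomial coefficients gives
\[
 n_\tau=s_\tau\frac{N^{r-2}}h+O(PN^{r-3}),\qquad
 s_\tau:=\frac h{\tau!}\left(\binom r2-\sum_i\binom{\tau_i}2\right).
\]
The number $s_\tau$ is an integer in $[0,S-1]$. This is clear for $r\ge4$, and for $r=3$ its values are $3$, $1$ and $0$. Each $\Omega_s$ has $N^{r-2}/h+O(N^{r-3})$ orbits, and by Lemma \ref{Lem:good} the same estimate holds for its good orbits. As $N\ge C_0P$, the first $s_\tau+1$ sets contain at least $n_\tau$ good orbits. So Step 3 can be carried out, and 2) holds. All steps can be done by enumeration in time $n^{O(1)}$.

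By \eqref{ntau}, $G$ has exactly $N(\frac{r!}{\tau!}B+p_\tau)$ edges of type $\tau$. Each contributes $\yv^\tau/N^r$ to $f(\iota\yv)$, which proves 1).

In each single variable, $R$ has degree one or two and a nonzero constant leading coefficient. Hence, in any given block, at most $2r!S$ vertices complete a given $(r-1)$-set to an edge of $H$. The set therefore lies in $n-O(k)$ edges of $G$, which is 3).
\end{proof}

\subsection{Critical points of the constructed hypergraph}

Lemma \ref{Lem:count} describes $f$ on weightings that are constant on blocks. We must show that there are no nontrivial critical points elsewhere. The first step rules out weightings that are concentrated on few vertices.

\begin{Lem}\label{Lem:flat}
There is a constant $K\ge2$, depending only on $r$, such that every $N^{-2}$-critical weighting of $G$ satisfies $\|\xv\|_\infty\le K/N$.
\end{Lem}
\begin{proof}
Let $E_j$ be $j!$ times the $j$th elementary symmetric polynomial of $\xv$. Apply Maclaurin's inequality to $\xv$ padded with zeros, and let the number of zeros tend to infinity. This gives $E_r^{1/r}\le E_{r-1}^{1/(r-1)}$. Clearly $r!f(\xv)\le E_r$.

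Let $M$ be as in \eqref{gap}. It is at least the average of the partial derivatives. Thus Lemma \ref{Lem:count}, part 3), yields
\[
 (1+N^{-2})\,r!f(\xv)\ge(r-1)!M\ge\big(1-O(1/N)\big)E_{r-1}
 \ge\big(1-O(1/N)\big)\big(r!f(\xv)\big)^{(r-1)/r}.
\]
Since $f(\xv)>0$, it follows that $r!f(\xv)\ge1-O(1/N)$.

Now suppose $x_v\ge1/N$. By \eqref{gap}, $M-\partial_vf(\xv)\le f(\xv)/N$ and $M\ge rf(\xv)$. Therefore
\[
 1-x_v\ge(1-x_v)^{r-1}\ge(r-1)!\,\partial_vf(\xv)\ge(1-1/N)\,r!f(\xv)\ge1-O(1/N).\qedhere
\]
\end{proof}

The second step is strong concavity inside the blocks. We use the following result, rewritten in dual form with unnormalized sums and norms.

\begin{Thm}[Bourgain and Chang {\cite[Theorem 1.1]{BC17}}]\label{Thm:BC}
There is an absolute constant $C$ such that, for every prime $N$ and all $f_1,f_2,f_3:\F_N\to\R$,
\[
 \Big|\sum_{u,t\in\F_N}f_1(u)f_2(u+t)f_3(u+t^2)-\frac1N\prod_{j=1}^3\sum_uf_j(u)\Big|
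 \le CN^{2/5}\|f_1\|\,\|f_2\|\,\|f_3\|.
\]
\end{Thm}

\begin{Lem}\label{Lem:concave}
Let $\mu:=1/(2(r-2)!)$. If $\xv\in\Delta_n$, $\|\xv\|_\infty\le K/N$ and $\sigma\zv=0$, then
\[
 \zv^T\nabla^2f(\xv)\zv\le-\mu\|\zv\|^2 .
\]
\end{Lem}
\begin{proof}
Note that $\|\xv\|^2\le K/N$. We have $f=w(K_n^r,\cdot)-w(H,\cdot)$, where $K_n^r$ is the complete $r$-graph on $V$. We estimate the two terms separately.

Give each subset of $V$ the product of the weights of its vertices. Let $b$ be the total weight of the $(r-2)$-sets, $b_u$ that of the ones containing $u$, and $b_{uv}$ that of the ones containing both $u$ and $v$. Then $0\le b_u\le x_u$ and $0\le b_{uv}\le x_ux_v$. Also $(r-2)!\,b\ge1-\binom r2\|\xv\|^2$, because the left side is the probability that $r-2$ independent samples from $\xv$ are distinct. The Hessian of $w(K_n^r,\cdot)$ has zero diagonal and off-diagonal entries $b-b_u-b_v+b_{uv}$. Using $\one^T\zv=0$ and the Cauchy--Schwarz inequality, we obtain
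\begin{equation}\label{complete}
\begin{aligned}
 \zv^T\nabla^2w(K_n^r,\xv)\zv
 &=-b\|\zv\|^2+2\sum_ub_uz_u^2+\sum_{u\ne v}b_{uv}z_uz_v\\
 &\le\big(-2\mu+O(1/N)\big)\|\zv\|^2 .
\end{aligned}
\end{equation}

Next, for $X\subseteq\F_N^r$, put $T_X(f_1,\dots,f_r):=\sum_{\av\in X}\prod_jf_j(a_j)$. Regard the restriction $\xv^{(i)}$ of $\xv$ to the $i$th block as a function on $\F_N$. Then
\[
 w(H,\xv)=\sum_\tau T_{X_\tau}\big(\xv^{(i_1)},\dots,\xv^{(i_r)}\big).
\]
So $\zv^T\nabla^2w(H,\xv)\zv$ is a sum of $O(k^r)$ terms $T_{X_\tau}(f_1,\dots,f_r)$ in which two arguments are blocks of $\zv$ and the others are blocks of $\xv$. Fix such a term. We have
\begin{equation}\label{norms}
 \prod_j\|f_j\|\le(K/N)^{(r-2)/2}\|\zv\|^2 .
\end{equation}
A single orbit contributes at most $(K/N)^{r-2}\|\zv\|^2$ in absolute value, by Cauchy--Schwarz. By Lemma \ref{Lem:count}, part 2), we may therefore replace $X_\tau$ by $\Omega_1\cup\dots\cup\Omega_{s_\tau}$ with an error $O(P/N)\|\zv\|^2$. We claim that
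\begin{equation}\label{sheet}
 |T_{\Omega_s}(f_1,\dots,f_r)|=O(N^{-1/10})\|\zv\|^2 .
\end{equation}
For $r=3$, apply Theorem \ref{Thm:BC} with $f_3$ shifted by $s$. The main term vanishes, and \eqref{norms} gives \eqref{sheet}.

Let $r\ge4$. For $\dv=(d_4,\dots,d_r)$, put $f_\dv(u):=f_1(u)\prod_{j\ge4}f_j(u+d_j)$. Then
\[
 T_{\Omega_s}(f_1,\dots,f_r)=\sum_{\dv:\,d_4\in D}\ \sum_{u,t}f_\dv(u)f_2(u+t)f_3\Big(u+t^2+s+\sum_{j\ge4}jd_j\Big).
\]
Apply Theorem \ref{Thm:BC} for each $\dv$. By Cauchy--Schwarz,
\[
 \sum_\dv\|f_\dv\|\le N^{(r-3)/2}\|f_1\|\prod_{j\ge4}\|f_j\|.
\]
Together with \eqref{norms}, this bounds the total error by $O(N^{-1/10})\|\zv\|^2$. The main terms add up to
\[
 \frac1N\Big(\sum_{u\in\F_N,\,d\in D}f_1(u)f_4(u+d)\Big)\prod_{j\ne1,4}\sum_uf_j(u).
\]
This is zero unless $f_1$ and $f_4$ are the two blocks of $\zv$. In that case the last product lies in $[0,1]$. The sum $\sum_{d\in D}\exp(2\pi\mathrm{i}\,\xi d/N)$ is constant as $\xi$ runs over a coset of $D$. By Parseval's identity, it has modulus at most $\sqrt N$ for $\xi\ne0$. Since $f_1$ has sum zero, the first bracket is at most $\sqrt N\|f_1\|\,\|f_4\|$ in absolute value. This proves \eqref{sheet}.

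Altogether, \eqref{N} gives
\[
 |\zv^T\nabla^2w(H,\xv)\zv|=O\big(k^r(N^{-1/10}+P/N)\big)\|\zv\|^2=O(C_0^{-1/10})\|\zv\|^2 .
\]
For large $C_0$, the lemma now follows from \eqref{complete}.
\end{proof}

\begin{Thm}[Universality]\label{Thm:univ}
Let $r\ge3$, and let $p$ be an integer form of degree $r$ in $k$ variables with coefficients of absolute value at most $P$. In time polynomial in $k$ and $P$, Algorithm \ref{Alg} constructs an $r$-graph $G$ on $n=kN$ vertices with the following properties.
\begin{enumerate}
\item[1)] $w(G,\iota\yv)=N^{1-r}(B+p(\yv))>0$ for all $\yv\in\Delta_k$.
\item[2)] The lift $\iota$ is a bijection from the critical points of $p$ on $\Delta_k$ onto the nontrivial critical points of $w(G,\cdot)$ on $\Delta_n$.
\item[3)] It restricts to bijections between the local maximizers and between the global maximizers. In particular, $\lambda(G)=N^{1-r}(B+\max_{\Delta_k}p)$.
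\item[4)] If $\xv$ is $\varepsilon$-critical and $\varepsilon\le N^{-2}$, then $\Gamma_p(\sigma\xv)=O(n^r\sqrt\varepsilon)$.
\end{enumerate}
\end{Thm}
\begin{proof}
Part 1) follows from Lemma \ref{Lem:count}, since $|p|\le P<B$ on $\Delta_k$. By shift invariance, $\nabla f(\iota\yv)$ is constant on blocks. Differentiating the identity in Lemma \ref{Lem:count} shows that, for $\yv\in\Delta_k$, its value on the $i$th block is $N^{1-r}(rB+\partial_ip(\yv))$. Hence
\begin{equation}\label{gaplift}
 \Gamma_f(\iota\yv)=N^{1-r}\Gamma_p(\yv).
\end{equation}

Let $\xv\in\Delta_n$ satisfy $\|\xv\|_\infty\le K/N$. Put $\bar\xv:=\iota\sigma\xv$, $\zv:=\xv-\bar\xv$ and $\varphi(t):=f(\bar\xv+t\zv)$. Then $\varphi'(0)=0$. By Lemma \ref{Lem:concave}, $\varphi''\le-\mu\|\zv\|^2$ on $[0,1]$. Consequently,
\begin{equation}\label{key}
 f(\xv)\le f(\bar\xv)-\frac\mu2\|\zv\|^2,\qquad
 \Gamma_f(\xv)\ge-\varphi'(1)\ge\mu\|\zv\|^2 .
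\end{equation}
By Lemma \ref{Lem:flat}, these inequalities apply to every nontrivial critical point, and they force $\zv=0$. With \eqref{gaplift}, this proves 2).

Every local maximizer of $f$ is nontrivial, because $f>0$ in the relative interior of $\Delta_n$. It is therefore the lift of a point, and that point is a local maximizer of $p$ by 1). Conversely, since $K\ge2$, the first inequality in \eqref{key} holds near every lifted point. So the lift of a local maximizer is a local maximizer. The assertion on global maximizers follows by comparing values.

For 4), Lemma \ref{Lem:flat} and \eqref{key} give $\|\zv\|=O(\sqrt\varepsilon)$. All first and second partial derivatives of $f$ lie in $[0,1]$ on $\Delta_n$. By \eqref{gap}, we get $\Gamma_f(\bar\xv)\le\Gamma_f(\xv)+O(\|\zv\|_1)=O(\sqrt{n\varepsilon})$. Now apply \eqref{gaplift}.
\end{proof}

We will use the theorem for minimization problems in affine coordinates. Let $F\in\mathbb{Z}[\xi_1,\dots,\xi_\nu]$ have degree at most $r$, and let
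\[
 \Sigma=\{\xi\in\R^\nu:\xi\ge-\av,\ \one^T(\xi+\av)\le A\},
\]
where $\av\in\mathbb{Z}_+^\nu$ and $A$ is a positive integer. The substitution $\xi_j=Ay_j-a_j$ identifies $\Sigma$ with $\Delta_{\nu+1}$. Homogenizing $-F$ with powers of $\one^T\yv$ gives an integer form $p$ of degree $r$. We call the output of Algorithm \ref{Alg} \emph{the $r$-graph of $(F,\Sigma)$}. It is constructed in time polynomial in $\nu$, $A$, $\|\av\|_\infty$ and the largest absolute value of a coefficient of $F$. The gap is invariant under affine changes of coordinates, so
\begin{equation}\label{affine}
 \Gamma_p(\yv)=\Gamma_{-F}(\xi),\qquad\lambda(G)=N^{1-r}\big(B-\min_\Sigma F\big).
\end{equation}

\section{Complexity analysis}

\subsection{Computing a critical point}

A point of a simplex is an $\varepsilon$-KKT point for maximizing $f$ if $\nabla f$ lies within distance $\varepsilon$ of the normal cone at that point. We use two known results, in which all numbers are rational and written in binary.
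\begin{itemize}
\item Finding an $\varepsilon$-KKT point of a polynomial of fixed degree on a simplex belongs to CLS. This is a special case of \cite[Theorem 5.1]{FGHS23}.
\item The problem is CLS-hard for quadratic forms \cite[Theorem 3]{GH24}.
\end{itemize}
Both remain true if we ask for a point of gap at most $\varepsilon$. Indeed, an $\varepsilon$-KKT point has gap at most $2\varepsilon$. Conversely, let $\xv^+$ be the projection of $\xv+\nabla f(\xv)$ onto the simplex. Then $\|\xv^+-\xv\|^2\le\Gamma_f(\xv)$, and $\xv+\nabla f(\xv)-\xv^+$ lies in the normal cone at $\xv^+$. So $\xv^+$ is a $(1+\Lambda)\sqrt{\Gamma_f(\xv)}$-KKT point, where $\Lambda$ is a Lipschitz constant of $\nabla f$.

Theorem \ref{Thm:univ} cannot be applied directly to the quadratic forms of \cite{GH24}, whose coefficients may be exponentially large. The next lemma removes the large coefficients at the cost of one more degree.

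\begin{Lem}\label{Lem:unary}
Let $L\ge2$ be an integer and $\gamma:=2^{-L}$. Let $q(\uv)=\sum_{i,j=1}^mq_{ij}u_iu_j$, where each $q_{ij}\in[0,1/2]$ is an integer multiple of $\gamma$. In time polynomial in $m$ and $L$, one can construct an integer cubic $F$ on a simplex $\Sigma=\{\xi\in\R_+^\nu:\one^T\xi\le\nu\}$ such that:
\begin{enumerate}
\item[1)] $\nu$ and the absolute values of the coefficients of $F$ are bounded by a polynomial in $m$ and $L$;
\item[2)] from any rational $\xi\in\Sigma$ with $\Gamma_{-F}(\xi)\le\gamma^4$, one can compute in polynomial time a point $\hat\uv\in\Delta_m$ with $\Gamma_{-q}(\hat\uv)\le289m^2\gamma$.
\end{enumerate}
\end{Lem}
\begin{proof}
Write $\gamma q_{ij}=\sum_{l=1}^{2L}b_{ij,l}2^{l-1-2L}$ with $b_{ij,l}\in\{0,1\}$. The coordinates of $\xi$ are variables $u_{i,l}$ for $0\le l\le L$ and $v_{ij,l}$ for $1\le l\le2L$. Let $\nu$ be their number, and set $v_{ij,0}:=0$. Define
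\begin{align*}
 \Pi&:=\Big(\sum_iu_{i,0}-1\Big)^2+\sum_i\sum_{l=1}^L(2u_{i,l}-u_{i,l-1})^2
       +\sum_{i,j}\sum_{l=1}^{2L}(2v_{ij,l}-v_{ij,l-1}-b_{ij,l})^2,\\
 \Psi&:=\sum_{i,j}v_{ij,2L}\,u_{i,L}\,u_{j,L},\qquad F:=4m^2\nu\,\Pi+\Psi .
\end{align*}
Part 1) is clear.

For each $\uv\in\Delta_m$, there is a unique zero $\xi(\uv)$ of $\Pi$ with $u_{i,0}=u_i$. Its entries lie in $[0,1]$, so it belongs to $\Sigma$. The variables that occur in $\Psi$ take the values $u_{i,L}=\gamma u_i$ and $v_{ij,2L}=\gamma q_{ij}$ there, all of which are at most $\gamma$. Since $\Pi$ is a sum of squares of affine functions vanishing at $\xi(\uv)$, the hypothesis in 2) implies
\begin{equation}\label{test}
 8m^2\nu\,\Pi(\xi)+\nabla\Psi(\xi)^T\big(\xi-\xi(\uv)\big)\le\gamma^4
 \qquad\text{for all }\uv\in\Delta_m .
\end{equation}

Let $\hat\uv$ be the vector $(u_{i,0})_i$ of $\xi$ divided by its sum. If the sum is zero, take any vertex of $\Delta_m$. Put $\hat\xi:=\xi(\hat\uv)$ and $d:=\|\xi-\hat\xi\|_\infty\le\nu$. We have $|u_{i,0}-\hat u_i|\le\sqrt{\Pi(\xi)}$. Along each chain of variables, the error at position $l$ is at most the average of $\sqrt{\Pi(\xi)}$ and the error at position $l-1$. Hence $d^2\le\Pi(\xi)$. Taking $\uv=\hat\uv$ in \eqref{test}, we find
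\[
 \gamma^4\ge8m^2\nu d^2-3m^2(\gamma+d)^2d
 \ge8m^2\nu d^2-6m^2\gamma^2d-6m^2d^3\ge2m^2d(d-3\gamma^2).
\]
Therefore $d\le4\gamma^2\le\gamma$.

Now let $\uv\in\Delta_m$ be arbitrary. The expression $\nabla\Psi(\xi)^T(\xi-\xi(\uv))$ is a signed sum of $6m^2$ products of three numbers in $[0,2\gamma]$. Replacing $\xi$ by $\hat\xi$ changes each product by at most $3(2\gamma)^2d\le48\gamma^4$. So \eqref{test} gives
\[
 \gamma^3\nabla q(\hat\uv)^T(\hat\uv-\uv)=\nabla\Psi(\hat\xi)^T\big(\hat\xi-\xi(\uv)\big)\le(1+288m^2)\gamma^4 .
\]
Maximizing over $\uv$ proves 2).
\end{proof}

\begin{Thm}\label{Thm:CLS}
For every fixed $r\ge3$, the following problem is CLS-complete: given an $r$-graph $G$ with at least one edge and a rational $\varepsilon\in(0,1)$ in binary, find an $\varepsilon$-critical weighting of $G$.
\end{Thm}
\begin{proof}
We first prove membership. Let $f=w(G,\cdot)$ and $\delta:=\varepsilon/(4r)$. For $\xv\in\Delta_n$, put $\tilde\xv:=(1-\delta)\xv+\delta\one/n$. Then $f(\tilde\xv)\ge(\delta/n)^r$. It is a problem in CLS to find a point at which the polynomial $\xv\mapsto f(\tilde\xv)$ has gap at most $\varepsilon':=\frac\varepsilon4(\delta/n)^r$. Let $\xv$ be such a point and let $M:=\max_v\partial_vf(\tilde\xv)$. Since $\nabla f(\tilde\xv)\ge0$,
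\[
 rf(\tilde\xv)=\tilde\xv^T\nabla f(\tilde\xv)\ge(1-\delta)\xv^T\nabla f(\tilde\xv)\ge(1-\delta)M-\varepsilon' .
\]
Thus $\Gamma_f(\tilde\xv)\le(\delta rf(\tilde\xv)+\varepsilon')/(1-\delta)\le\varepsilon f(\tilde\xv)$, and $\tilde\xv$ is a solution.

For hardness, suppose that we are given a quadratic form $q$ on $\Delta_m$ and want a point with $\Gamma_{-q}\le\varepsilon_0$. Adding a multiple of $(\one^T\uv)^2$ does not change the gap. After also rescaling $q$ and $\varepsilon_0$, we may assume that all $q_{ij}\in[0,1/2]$. Choose the least $L\ge2$ such that $\gamma=2^{-L}$ satisfies $300m^2\gamma\le\varepsilon_0$. Round each $q_{ij}$ down to a multiple of $\gamma$, which changes the gap by at most $4\gamma$.

Take $(F,\Sigma)$ from Lemma \ref{Lem:unary} and let $G$ be its $r$-graph. It is constructed in polynomial time. By Theorem \ref{Thm:univ}, part 4), and \eqref{affine}, we can choose $\varepsilon$ of polynomial bit length so that every $\varepsilon$-critical weighting of $G$ yields a point $\xi$ with $\Gamma_{-F}(\xi)\le\gamma^4$. Lemma \ref{Lem:unary} then returns a point whose gap for the form before rounding is at most $289m^2\gamma+4\gamma\le\varepsilon_0$.
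\end{proof}

\subsection{Computing the Lagrangian and the optimal weightings}

The class $\exists\R$ consists of the problems that reduce in polynomial time to the solvability of a system of integer polynomial equations and inequalities over $\R$. Abrahamsen, Adamaszek and Miltzow \cite{AAM22} proved that the following problem is $\exists\R$-complete: given equations of the forms $s_i=1$, $s_i+s_j=s_l$ and $s_is_j=1$, decide whether they have a common solution in $[1/2,2]^m$.

\begin{Thm}\label{Thm:ER}
For every fixed $r\ge4$, deciding whether $\lambda(G)\ge t$, for a given $r$-graph $G$ and rational $t$, is $\exists\R$-complete.
\end{Thm}
\begin{proof}
Membership follows from \eqref{Lagr}. Given a system as above, substitute $s_i=(1+\xi_i)/2$ and clear denominators. Add the equations $\xi_i+\xi_{m+i}=3$ for $1\le i\le m$. Let $F$ be the sum of the squared residuals of all equations, and let $\Sigma:=\{\xi\in\R_+^{2m}:\one^T\xi\le3m\}$. Then $F$ has degree at most four and polynomially bounded coefficients. It has a zero in $\Sigma$ if and only if the system is solvable. By \eqref{affine}, this happens if and only if the $r$-graph $G$ of $(F,\Sigma)$ satisfies $\lambda(G)\ge BN^{1-r}$.
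\end{proof}

\begin{Thm}\label{Thm:sets}
Let $r\ge4$. Let $Z=\{\mathbf{s}\in\R^m:h_1(\mathbf{s})\ge0,\dots,h_l(\mathbf{s})\ge0\}$ be nonempty and compact, where the $h_j$ are integer polynomials of any degree. Then there are an $r$-graph $G$ and a rational affine map that sends the set of optimal weightings of $G$ bijectively onto $Z$. The inverse of this bijection is a polynomial map with rational coefficients.
\end{Thm}
\begin{proof}
Evaluate the $h_j$ by a sequence of additions, subtractions and multiplications, and introduce a variable for the result of each operation. Each new variable is defined by an equation of degree at most two. Let $F$ be the sum of the squared residuals.

All variables are bounded as $\mathbf{s}$ ranges over $Z$. In the definition of $\Sigma$, give the variables for the values $h_j$ the lower bound $0$. Choose the other entries of $\av$, and then $A$, so large that the other constraints hold for all $\mathbf{s}\in Z$. The zeros of $F$ in $\Sigma$ then form the graph of a polynomial map on $Z$. Apply Theorem \ref{Thm:univ}, part 3), to the $r$-graph of $(F,\Sigma)$.
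\end{proof}

\section{Convergence analysis}

We recall GPA from \cite{CXZ23}. Its parameters are $0<\underline\alpha\le\overline\alpha$, $\beta\in(0,1)$ and $\eta\in(0,1/2]$. With $f=w(G,\cdot)$, an iteration is
\[
 \dv_c:=\pi_{\Delta_n}\big(\xv_c+\alpha_c\nabla f(\xv_c)\big)-\xv_c,\qquad\xv_{c+1}:=\xv_c+\rho_c\dv_c .
\]
The number $\alpha_c\in[\underline\alpha,\overline\alpha]$ is arbitrary, so safeguarded Barzilai--Borwein steps are included. The factor $\rho_c$ is the largest of $1,\beta,\beta^2,\dots$ for which $f(\xv_{c+1})-f(\xv_c)\ge\eta\rho_c\dv_c^T\nabla f(\xv_c)$. The factors $\rho_c$ are bounded away from zero uniformly, and every limit point of the iterates is critical \cite[Lemma 3.2 and Theorem 3.3]{CXZ23}.

\subsection{A quartic with one critical point}

We use the chain of squares that is familiar from effective {\L}ojasiewicz inequalities; see \cite{Ko99}. For $\ell\ge2$, put $\omega:=2^{\ell+1}$ and $\xi_{\ell+1}:=0$, and define
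\[
 \phi_j:=\xi_{j+1}-\xi_j^2,\qquad F_\ell:=\sum_{j=1}^\ell\phi_j^2,\qquad
 \Sigma_\ell:=\{\xi\in\R^\ell:\xi\ge-\one,\ \one^T\xi\le\ell\}.
\]

\begin{Lem}\label{Lem:chain}
The origin is the only critical point of $-F_\ell$ on $\Sigma_\ell$. The Hessian of $F_\ell$ there has a one-dimensional kernel. The least exponent $a$ for which $\|\xi\|^a=O(F_\ell(\xi))$ near the origin is $a=\omega$.
\end{Lem}
\begin{proof}
Set $\phi_0:=0$, so that $\partial_jF_\ell=2\phi_{j-1}-4\xi_j\phi_j$. Let $\xi$ be critical. A positive coordinate can be decreased within $\Sigma_\ell$, so $\xi_j>0$ implies $\phi_{j-1}\le2\xi_j\phi_j$. Consider a maximal run $\xi_i,\dots,\xi_j$ of positive coordinates. Then $\phi_j<0$, and backward induction gives $\phi_{j-1},\dots,\phi_{i-1}<0$. Thus $i\ge2$ and $\xi_i<\xi_{i-1}^2\le1$, and in turn every coordinate of the run is less than $1$. It follows that $\one^T\xi<\ell$.

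The direction $(-2^j\xi_j)_j$ is therefore feasible. Criticality gives
\[
 0\ge\sum_j2^j\xi_j\,\partial_jF_\ell=\sum_j2^{j+2}\phi_j^2 .
\]
So all $\phi_j$ vanish, and $\xi=0$. The origin is itself critical, since it minimizes $F_\ell$.

The quadratic part of $F_\ell$ is $\xi_2^2+\dots+\xi_\ell^2$, which proves the second assertion. Near the origin, induction gives $\xi_j=\xi_1^{2^{j-1}}+O(\sqrt{F_\ell})$ for $j\le\ell+1$. The case $j=\ell+1$ shows that $\xi_1^\omega=O(F_\ell)$, and hence $\|\xi\|^\omega=O(F_\ell)$. On the curve $\xi_j=t^{2^{j-1}}$, $1\le j\le\ell$, we have $F_\ell=t^\omega$. So no smaller exponent works.
\end{proof}

\subsection{Convergence rate}

In this subsection, constants may depend on the hypergraph and on the parameters of GPA. We write $a\asymp b$ if both $a=O(b)$ and $b=O(a)$.

\begin{Thm}\label{Thm:rate}
For every $r\ge4$ and $\ell\ge2$, there is an $r$-graph $G$ with at most $\ell^{C_r}$ vertices, where $C_r$ depends only on $r$, that has the following properties.
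\begin{enumerate}
\item[1)] $G$ has exactly one nontrivial critical point $\xv_*$, and all its entries are positive. GPA converges to $\xv_*$ from every nontrivial initial weighting.
\item[2)] The least $\theta$ such that $|f(\xv)-f(\xv_*)|^\theta=O(\|\pi_{\Delta_n}(\xv+\nabla f(\xv))-\xv\|)$ near $\xv_*$ is $\theta=1-2^{-\ell-1}$.
\item[3)] For all initial weightings near $\xv_*$ outside a set of density zero at $\xv_*$, and for every choice of the numbers $\alpha_c$,
\[
 \lambda(G)-f(\xv_c)\asymp c^{-\frac1{2\theta-1}},\qquad
 \|\xv_c-\xv_*\|\asymp c^{-\frac{1-\theta}{2\theta-1}}=c^{-1/(2^{\ell+1}-2)}
 \qquad(c\to\infty).
\]
\end{enumerate}
\end{Thm}
\begin{proof}
Let $G$ be the $r$-graph of $(F_\ell,\Sigma_\ell)$. The origin is interior to $\Sigma_\ell$, and GPA never decreases $f$. So 1) follows from Theorem \ref{Thm:univ} and Lemma \ref{Lem:chain}.

Let $g:=\lambda(G)-f$, regarded as a function on the hyperplane $\one^T\xv=1$. All gradients below are taken in this hyperplane. By \eqref{key}, near $\xv_*$ we have
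\[
 g(\xv)\ge N^{1-r}F_\ell(\xi)+\frac\mu2\|\zv\|^2,
\]
with equality when $\zv=0$. By Lemma \ref{Lem:chain}, the Hessian of $g$ at $\xv_*$ has a one-dimensional kernel, and $\omega$ is the least exponent with $\|\xv-\xv_*\|^\omega=O(g)$. The splitting lemma \cite{GM69} provides smooth local coordinates $(t,\vv)$, centered at $\xv_*$, in which $g=\chi(t)+\|\vv\|^2$. The function $\chi$ must vanish to order exactly $\omega$. After changing the coordinate $t$, we have
\begin{equation}\label{normal}
 g=t^\omega+\|\vv\|^2,\qquad\|\nabla g\|^2\asymp t^{2\omega-2}+\|\vv\|^2 .
\end{equation}
Near $\xv_*$ the sign constraints do not affect the projection, so $\pi_{\Delta_n}(\xv+\alpha\nabla f(\xv))=\xv-\alpha\nabla g(\xv)$ for bounded $\alpha$. Hence \eqref{normal} proves 2), with $\theta=1-1/\omega$.

For 3), we work in the set $\{g<\delta\}$. It is invariant under GPA, and it is a small neighborhood of $\xv_*$ when $\delta$ is small. There $\xv_{c+1}=\xv_c-\rho_c\alpha_c\nabla g(\xv_c)$, and $\rho_c\alpha_c$ lies between two positive constants. Write $g_c:=g(\xv_c)$. The line search and \eqref{normal} give positive constants $\kappa_1,\kappa_2$ such that
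\begin{equation}\label{decrease}
 g_c-g_{c+1}\ge\kappa_1\|\nabla g(\xv_c)\|^2\ge\kappa_2g_c^{2-2/\omega}.
\end{equation}
As long as $g_c>0$, the quantity $g_c^{-(1-2/\omega)}$ therefore increases by at least a constant in each step. Thus
\begin{equation}\label{upper}
 g_c=O\big(c^{-\omega/(\omega-2)}\big),\qquad
 \|\xv_c-\xv_*\|=O(g_c^{1/\omega})=O\big(c^{-1/(\omega-2)}\big).
\end{equation}

For the lower bounds we find a coordinate that changes slowly. Let $\psi(\xv)$ be the $t$-coordinate of the point nearest to $\xv$ on the curve $\{\vv=0\}$. This function is smooth near $\xv_*$, and $\psi=t+O(\|\vv\|)$. Along the curve, $\nabla\psi$ is tangent and every $\nabla v_j$ is normal. So $\nabla\psi^T\nabla v_j=O(\|\vv\|)$, and \eqref{normal} gives $\nabla\psi^T\nabla g=O(|t|^{\omega-1}+\|\vv\|^2)$. With $\psi_c:=\psi(\xv_c)$, Taylor's formula yields
\begin{equation}\label{slow}
 |\psi_{c+1}-\psi_c|=O\big(g_c^{1-1/\omega}\big).
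\end{equation}
Since $\omega>2$, for small $\delta$ we also have
\begin{equation}\label{compare}
 \psi^\omega\le2g,\qquad g\le\tfrac54\psi^\omega+2\|\vv\|^2 .
\end{equation}
If $g\ge\frac32\psi^\omega$, the second inequality gives $\|\vv\|^2\ge g/12$. By \eqref{normal} and \eqref{decrease}, there is a constant $\kappa\in(0,1)$, independent of small $\delta$, such that
\begin{equation}\label{fast}
 g_c\ge\tfrac32\psi_c^\omega\quad\Longrightarrow\quad g_{c+1}\le(1-\kappa)g_c .
\end{equation}

We claim that the region $U:=\{0<g<\delta,\ g\le2\psi^\omega\}$ is invariant. If $\xv_c\in U$, then \eqref{slow} gives
\begin{equation}\label{horn}
 |\psi_{c+1}|\ge|\psi_c|\big(1-O(|\psi_c|^{\omega-2})\big).
\end{equation}
For small $\delta$, this implies $\psi_{c+1}^\omega\ge\max\{\frac34,1-\kappa\}\psi_c^\omega>0$. If $g_c\le\frac32\psi_c^\omega$, then $g_{c+1}\le g_c\le2\psi_{c+1}^\omega$. Otherwise \eqref{fast} gives $g_{c+1}\le2(1-\kappa)\psi_c^\omega\le2\psi_{c+1}^\omega$. In both cases $g_{c+1}>0$ by \eqref{compare}, and the claim follows.

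Suppose that a run enters $U$. From then on, \eqref{horn} shows that $|\psi_c|^{-(\omega-2)}$ increases by at most a constant in each step. Hence $c^{-1/(\omega-2)}=O(|\psi_c|)$. We have $\psi_c^\omega\le2g_c$ and $|\psi_c|=O(\|\xv_c-\xv_*\|)$, so both estimates in \eqref{upper} are attained. These are the rates in 3).

Finally, suppose that a run starts in $\{g<\delta\}$ and never enters $U$. By \eqref{fast}, $g_c\le(1-\kappa)^cg_0$, and so $\psi_c\to0$. Summing \eqref{slow} gives
\[
 |\psi(\xv_0)|=O\big(g_0^{1-1/\omega}\big)=O\big(\|\xv_0-\xv_*\|^{3/2}\big),
\]
with a constant independent of the step sizes. Since $\nabla\psi(\xv_*)\ne0$, the points that satisfy this inequality fill a fraction $O(\sqrt\varrho)$ of the ball of radius $\varrho$ about $\xv_*$. They form a set of density zero at $\xv_*$.
\end{proof}

\begin{Rem}
Theorems \ref{Thm:sets} and \ref{Thm:rate} fail for $r=3$, because local maximizers of cubics are rigid; compare Ahmadi and Zhang \cite{AZ22}. On the line through two optimal weightings with the same support, the cubic $\lambda(G)-f$ has two double roots, so it vanishes identically. Hence the optimal weightings of a $3$-graph form a finite union of polytopes. Similarly, at an optimal weighting with full support, $f$ is constant along every null direction of its Hessian on the simplex. If that weighting is isolated, the Hessian is therefore nonsingular and $\theta=1/2$.
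\end{Rem}

\section{Examples}

\subsection{A small form}

Let $r=3$ and $p=2y_1^2y_2+y_1y_2^2$, with $P=2$. Algorithm \ref{Alg} starts from the complete $3$-graph on two blocks. It deletes two orbits inside each block, $N+3$ orbits of type $(2,1)$ and $N+4$ orbits of type $(1,2)$. On $\Delta_2$ we have $p=y_1-y_1^3$. So the resulting $3$-graph has exactly one nontrivial critical point, which puts total weight $1/\sqrt3$ on the first block, and
\[
 \lambda(G)=\frac1{N^2}\left(\frac{(N-1)(N-2)}6-2+\frac2{3\sqrt3}\right).
\]

\subsection{Subdivided icosahedra}

Our hard instances are nearly complete hypergraphs. The sparse test instances in \cite{CXZ23} are the $3$-graphs of faces of repeatedly subdivided icosahedra. The value $\lambda=1/27$ was observed there numerically and left unproved. It follows from a standard argument of Frankl and R\"odl \cite{FR84}.

Take an optimal weighting with minimal support. If two vertices of the support lie in no common edge, then $w(G,\cdot)$ is affine as weight moves from one to the other. One of the two weights can then be made zero without loss, a contradiction. So the support is a clique in the graph of the triangulation. In these triangulations the neighbors of each vertex induce a cycle of length five or six, so there is no clique on four vertices. The support is therefore a single face, and $\lambda=1/27$ by the inequality of arithmetic and geometric means.

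\section{Conclusions}

For $r\ge3$, every integer form of degree $r$ on a simplex is reproduced, with all its critical points, by the weight polynomial of an unweighted $r$-graph. As a result, computing a nontrivial critical point is CLS-complete from $r=3$ on, and the exact threshold problem for the Lagrangian is $\exists\R$-complete from $r=4$ on. For $r\ge4$, gradient projection admits no polynomial convergence rate with an exponent independent of the hypergraph. It would be useful to identify natural classes of hypergraphs on which the fast behavior seen in experiments can be proved.

\end{document}
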